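\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\Kh}{\hat{\ve K}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\begin{frontmatter}

\title{An Elementary Proof of Information Consistency for Extended
T-process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main asymptotic result of Wang, Shi and Lee (2017) is the information
consistency of extended t-process regression (eTPR) with an estimated kernel.
Their argument conditions on a latent scale, applies a variational bound for
Gaussian processes, and compares inverse kernel matrices. We give a short proof
that works directly with the two t densities. It uses the triangle and
Cauchy--Schwarz inequalities, the bound $\log x\le x-1$, and dominated
convergence. The estimator may depend on the data in any way and need only
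converge in probability. The proof also avoids a step of the original argument
that does not follow from its hypotheses.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that $m$ curves are observed with error,
\begin{equation}\label{true}
y_{ij}=f_{0i}(\ve x_{ij})+\epsilon_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n,
\end{equation}
at covariates $\ve x_{ij}\in R^p$. The eTPR model of \citet{WSL} replaces each
unknown $f_{0i}$ by a random function, which forms a heavy-tailed process
jointly with the errors. Their Proposition 5 states that the Kullback--Leibler
distance from the true density of a curve to its fitted density is $o(n)$ on
average. This property is called information consistency.

For Gaussian process regression (GPR) with a fixed kernel, the property was
established by \citet{SKF} from the regret bound of \citet{KSF}; see also
\citet{VZ} for rates. \citet{WS} considered exponential family responses and
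estimated kernels. \citet{WSL} follow this line. Conditionally on a latent
scale, they combine the representer theorem, Fenchel--Legendre duality and the
divergence between two Gaussian processes, one of them a posterior built from
artificial responses. They then integrate over the scale. \citet{WLS} refer to
this proof for a Bayesian version of eTPR, and \citet{WNLS} state an analogue for
independent errors. For GPR with a fixed kernel, duality can be replaced by the
closed form of the marginal likelihood; see \citet{ZK}.

The real difficulty is the estimated kernel. Let $\ve K$ and $\Kh$ be the kernel
matrices at the limiting and the estimated parameter. \citet{WSL} deduce
$\Kh^{-1}\ve K-\ve I\to0$ from continuity of the kernel in its parameter.
Continuity does not give this, because the matrices grow with $n$ and their
eigenvalues need not stay away from zero. For a linear kernel and $n>p$ they
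are singular.

Here we bound the log ratio of the two t densities by a quadratic form and a log
determinant. Each is then controlled through the \emph{entries} of $\Kh-\ve K$.
This has two advantages. (1) None of the variational machinery, and no
conditioning on the scale, is needed. (2) Neither kernel matrix is inverted, so
continuity in the parameter does suffice.

Section 2 recalls the model, Section 3 states the results, and Section 4
concludes. Appendix A contains the whole proof of information consistency.
Appendix B treats other designs and gives two examples that delimit the
statement.

\section{eTPR models}

The result concerns one curve at a time, so we drop the index $i$. Fix
$\nu,\omega>0$; \citet{WSL} take $\omega=\nu-1$. Let
$\ve Z\sim N(0,\ve\Sigma)$ in $R^n$, and let $r$ be an independent inverse gamma
variable with shape $\nu$ and scale $\omega$. The vector $\sqrt r\,\ve Z$ has the
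extended multivariate t density
\begin{equation}\label{dens}
g_\nu(\ve z;\ve\Sigma)=\det(2\pi\omega\ve\Sigma)^{-1/2}\,
\frac{\Gamma(n/2+\nu)}{\Gamma(\nu)}
\left(1+\frac{\ve z^T\ve\Sigma^{-1}\ve z}{2\omega}\right)^{-(n/2+\nu)}.
\end{equation}

Let $k_t$, $t\in\Theta\subset R^d$, be measurable covariance kernels. Write
$\ve X=(\ve x_1,\dots,\ve x_n)^T$, $\ve K_t=(k_t(\ve x_j,\ve x_l))_{n\times n}$
and $\ve f=(f_0(\ve x_1),\dots,f_0(\ve x_n))^T$, and let $\phi>0$ be the true
value of the error parameter. The densities of the response vector under the true
model (\ref{true}) and under the eTPR model with kernel $k_t$ are
\begin{equation}\label{two}
p_0(\ve y|\ve X)=g_\nu(\ve y-\ve f;\phi\ve I),\qquad
p(\ve y|\ve X,t)=g_\nu(\ve y;\ve K_t+\phi\ve I).
\end{equation}
In \citet[Section 4.2 and Appendix C]{WSL} these are denoted by
$p_{\phi_0}(\ve y|f_0,\ve X)$ and $p_{\phi_0,t}(\ve y|\ve X)$.

\section{Information consistency}

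\subsection{Main result}

Let $\hat\theta=\hat\theta_n\in\Theta$ estimate $\theta\in\Theta$. It may depend
on the covariates and responses of all the curves. Put $\ve K=\ve K_\theta$,
$\Kh=\ve K_{\hat\theta}$ and
\[
\ell_n(\ve z)=\log\frac{p_0(\ve z|\ve X)}{p(\ve z|\ve X,\hat\theta)},\qquad
D_n=\int\ell_n(\ve z)\,p_0(\ve z|\ve X)\,d\ve z .
\]
Thus $D_n\ge0$ is the Kullback--Leibler distance from the true to the fitted
density, and $\ell_n(\ve y)$ is the cumulative loss on the observed responses.
We write $\ell_n^+=\max(\ell_n,0)$. The conditions are:
\begin{itemize}
\item[(A)] $f_0$ has finite norm $\|f_0\|_k$ in the reproducing kernel Hilbert
space of $k_\theta$, and $R_n:=E\log\det(\ve I+\ve K/\phi)=o(n)$.
\item[(B)] $|k_t(\ve u,\ve v)|\le M$ for all $t,\ve u,\ve v$, and
$k_t(\ve u,\ve v)$ is continuous in $t$ for each $\ve u,\ve v$.
\item[(C)] $\hat\theta\to\theta$ in probability.
\end{itemize}
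These are the hypotheses of Proposition 5 of \citet{WSL}, with almost sure
convergence weakened in (C). That proposition averages over the distribution of
$\ve X$ without describing it. In the works it extends, the covariates are
independent draws from one distribution (\citealp{SKF};
\citealp[Section 3]{WS}), and we begin with that setting.

\vskip10pt\noindent\textbf{Proposition 1}
\textit{Let $\ve x_1,\ve x_2,\dots$ be independent and identically distributed.
Under (A)--(C),}
\begin{equation}\label{main}
\frac1nE(D_n)\longrightarrow0\quad\text{and}\quad
\frac1nE\{\ell_n^+(\ve y)\}\longrightarrow0,\qquad n\to\infty .
\end{equation}

The first limit is information consistency. The second covers the case in which
$\hat\theta$ is treated as a function of the responses inside the integral. It
corresponds to the one-sided loss bound in Lemma 3 of \citet{WSL}.

The expectations in (\ref{main}) include the randomness of $\hat\theta$. One may
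instead average over $\ve X$ at a fixed parameter and substitute $\hat\theta$
afterwards. If $\hat\theta\to\theta$ almost surely, the first limit then holds
almost surely, by Proposition 1 applied to each deterministic sequence tending
to $\theta$. For this version the bound in (B) is needed only for $t$ near
$\theta$.

\subsection{Other designs}

The same inequalities apply to fixed or dependent covariates.

\vskip10pt\noindent\textbf{Proposition 2}
\textit{Assume (A)--(C), and let $\ve X$ have any distribution. Then
(\ref{main}) holds in each of the following cases.}
\begin{itemize}
\item[(i)] \textit{For some constant $c\ge1$, with probability tending to one,
$c^{-1}\ve K\preceq\Kh\preceq c\ve K$ in the positive semidefinite order.}
\item[(ii)] \textit{The covariates lie in a compact set $\mathcal C$, and
$k_t(\ve u,\ve v)$ is jointly continuous on
$\Theta\times\mathcal C\times\mathcal C$.}
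\end{itemize}

Case (i) includes a known parameter. It also holds, with $c=2$, whenever
$\Kh^{-1}\ve K-\ve I\to0$ in spectral norm. So every design for which that step
of the original argument is valid is covered. Case (ii) includes evenly spaced
points in an interval.

Two stronger readings of the theorem are false under (A)--(C), even with almost
sure convergence in (C). The design cannot be left completely unrestricted
(Example 1 in Appendix B). Nor can $\ell_n^+(\ve y)$ be replaced by
$\ell_n(\ve y)$ in (\ref{main}) (Example 2). The examples concern these
hypotheses only; their estimators are consistent but are not obtained by maximum
likelihood.

\section{Concluding remarks}

Information consistency of eTPR reduces to showing that one quadratic form and
one log determinant are $o(n)$, and entrywise convergence of the kernel matrix is
enough for both under a random design. The t density enters only through Lemma 1
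below. Like the original proposition, our statements give no rate. For a fixed
kernel, bounds on the log determinant in (A) are given by \citet{SKF} and, for
worst-case designs, by \citet{JAT}.

\appendix

\section{Proof of information consistency}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of
a matrix. Put
\[
\ve\Sigma=\Kh+\phi\ve I,\qquad q=\ve f^T\ve\Sigma^{-1}\ve f\ge0,\qquad
L=\log\det(\ve\Sigma/\phi)\ge0 .
\]
Both lemmas hold for every design and every estimator.

\vskip10pt\noindent\textbf{Lemma 1}
\textit{Both $E\{\ell_n^+(\ve y)\}$ and $E(D_n)$ are at most}
\[
\frac12E(L)+\Big\{\frac{\nu}{\omega}(n+2\nu)E(q)\Big\}^{1/2}.
\]

\noindent\textbf{Proof}: Let $\ve e=\ve y-\ve f$,
$S=(2\omega+\|\ve e\|^2/\phi)^{1/2}$ and
$T=(2\omega+\ve y^T\ve\Sigma^{-1}\ve y)^{1/2}$. Then $T$ is the length of
$(\sqrt{2\omega},\ve\Sigma^{-1/2}\ve e)+(0,\ve\Sigma^{-1/2}\ve f)$ in $R^{n+1}$.
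Since $\ve\Sigma\succeq\phi\ve I$, the triangle inequality gives
$T\le S+\sqrt q$. By (\ref{dens}), (\ref{two}) and $\log x\le x-1$,
\begin{equation}\label{ratio}
\ell_n(\ve y)=\frac L2+(n+2\nu)\log\frac TS
\le\frac L2+(n+2\nu)\frac{\sqrt q}{S}.
\end{equation}
The right side is nonnegative, so it also bounds $\ell_n^+(\ve y)$. From
(\ref{dens}),
\[
S^{-2}g_\nu(\ve e;\phi\ve I)
=\frac{\nu}{\omega(n+2\nu)}\,g_{\nu+1}(\ve e;\phi\ve I),
\qquad\text{so}\qquad E(S^{-2})=\frac{\nu}{\omega(n+2\nu)} .
\]
The Cauchy--Schwarz inequality for $E(\sqrt q/S)$ now gives the first bound.

Only the marginal law of $\ve e$ was used. The same bound therefore holds for
$\ve y'=\ve f+\ve e'$, where $\ve e'$ is a copy of $\ve e$ independent of
$(\ve X,\hat\theta)$. This proves the second bound, because
$D_n=E\{\ell_n(\ve y')|\ve X,\hat\theta\}$. $\sharp$

\vskip10pt\noindent\textbf{Lemma 2}
\begin{itemize}
\item[(i)] $q\le\|f_0\|_k^2\,(1+\|\Kh-\ve K\|/\phi)$.
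\item[(ii)] \textit{Partition $\{1,\dots,n\}$ into blocks, and write $j\sim l$
when $j$ and $l$ share a block. For any symmetric $\ve P\succeq\ve I$ that is
block diagonal for this partition,}
\[
L\le\log\det\ve P+\sum_{(j,l):\,j\sim l}\big|(\ve\Sigma/\phi-\ve P)_{jl}\big| .
\]
\end{itemize}

\noindent\textbf{Proof}: (i) Let $\ve a=\ve\Sigma^{-1}\ve f$, so that
$q=\ve a^T\ve f=\ve a^T\Kh\ve a+\phi\|\ve a\|^2$. By the reproducing property and
the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
q^2=\Big\langle f_0,\sum_ja_jk_\theta(\cdot,\ve x_j)\Big\rangle_k^2
\le\|f_0\|_k^2\;\ve a^T\ve K\ve a .
\end{equation}
Also $\ve a^T\ve K\ve a\le\ve a^T\Kh\ve a+\|\Kh-\ve K\|\,\|\ve a\|^2
\le q\,(1+\|\Kh-\ve K\|/\phi)$. Divide by $q$; the case $q=0$ is trivial.

(ii) The eigenvalues of $\ve P^{-1}\ve\Sigma/\phi$ are positive. Applying
$\log x\le x-1$ to each of them gives
\[
L-\log\det\ve P\le\Tr\{\ve P^{-1}(\ve\Sigma/\phi-\ve P)\}.
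\]
The matrix $\ve P^{-1}$ is block diagonal, and its entries lie in $[-1,1]$
because $0\preceq\ve P^{-1}\preceq\ve I$. The claim follows. $\sharp$

\vskip10pt
For $\Kh=\ve K$, part (i) is a standard fact about kernel ridge regression
\citep[see][Theorem 1]{ZK}. Part (ii) is Fischer's determinant inequality
\citep[see][]{CT} with a perturbation term; bounds by a surrogate determinant and
a trace are also used in GPR computation \citep{ABW}. Fixing the block length
before letting $n\to\infty$, as we do next, is borrowed from the usual proof that
entropy rate is upper semicontinuous \citep[Chapter 8]{Wal}.

\vskip10pt\noindent\textbf{Proof of Proposition 1}:
By Lemma 1 it suffices to show that $E(q)$ and $E(L)$ are $o(n)$. Let
\[
\delta_n^2=\max_{j,l\le n}E\{(\Kh-\ve K)_{jl}^2\},\qquad
w_\rho(\ve u,\ve v)=\sup_{\|t-\theta\|<\rho}
\{k_t(\ve u,\ve v)-k_\theta(\ve u,\ve v)\}^2 .
\]
By (B), $w_\rho$ is measurable (a countable dense set of $t$ suffices), is at most
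$4M^2$, and tends to zero pointwise as $\rho\to0$. Every pair
$(\ve x_j,\ve x_l)$ has the law of $(\ve x_1,\ve x_1)$ or of
$(\ve x_1,\ve x_2)$. Hence
\[
\delta_n^2\le E\,w_\rho(\ve x_1,\ve x_1)+E\,w_\rho(\ve x_1,\ve x_2)
+4M^2\Pr(\|\hat\theta-\theta\|\ge\rho).
\]
Let $n\to\infty$ and then $\rho\to0$. By (C) and dominated convergence,
$\delta_n\to0$.

Since $E\|\Kh-\ve K\|\le n\delta_n$, Lemma 2(i) gives $E(q)=o(n)$.

Now fix an integer $b\ge1$. Split the indices into $\lfloor n/b\rfloor$ blocks of
size $b$ and fewer than $b$ singletons. Let $\ve P$ agree with
$\ve I+\ve K/\phi$ on these blocks and vanish elsewhere. Each full block
contributes $R_b$ to $E\log\det\ve P$, and each singleton at most $M/\phi$. There
are at most $nb$ pairs $j\sim l$, and for each of them
$(\ve\Sigma/\phi-\ve P)_{jl}=(\Kh-\ve K)_{jl}/\phi$. Lemma 2(ii) gives
\[
\frac{E(L)}n\le\frac{R_b}b+\frac{bM}{n\phi}+\frac{b\,\delta_n}{\phi}.
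\]
Let $n\to\infty$ and then $b\to\infty$. By (A), $E(L)=o(n)$. $\sharp$

\section{Other designs and two examples}

\noindent\textbf{Proof of Proposition 2}: Again we show that $E(q)$ and $E(L)$
are $o(n)$.

(i) On the stated event $\ve a^T\ve K\ve a\le cq$, so (\ref{cs}) gives
$q\le c\|f_0\|_k^2$. On the same event,
$L\le\log\det(\ve I+c\ve K/\phi)\le c\log\det(\ve I+\ve K/\phi)$, and the last
term has expectation $cR_n=o(n)$. The complementary event contributes $o(n)$,
since always $L\le\Tr(\Kh)/\phi\le nM/\phi$ and, by Lemma 2(i),
$q\le\|f_0\|_k^2(1+2nM/\phi)$.

(ii) Let $\eta_n=\sup_{\mathcal C\times\mathcal C}|k_{\hat\theta}-k_\theta|\le2M$.
Compactness, joint continuity and (C) give $E(\eta_n)\to0$. As
$\|\Kh-\ve K\|\le n\eta_n$, Lemma 2(i) gives $E(q)=o(n)$.

Fix $b$ and $\varepsilon>0$. Split $\mathcal C$ into finitely many cells, say $N$,
such that $|k_\theta(\ve u,\ve v)-k_\theta(\ve w,\ve w)|\le\varepsilon$ whenever
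$\ve u,\ve v,\ve w$ share a cell. Group the covariates in each cell into blocks of
size $b$ and at most one smaller block. On each block let
$\ve P=\ve I+k_\theta(\ve w,\ve w)\ve 1\ve 1^T/\phi$, where $\ve w$ is a point of
its cell. Lemma 2(ii) gives
\[
L\le(n/b+N)\log(1+bM/\phi)+nb(\varepsilon+\eta_n)/\phi .
\]
Take expectations, divide by $n$, and let $n\to\infty$, $\varepsilon\to0$ and
$b\to\infty$, in that order. $\sharp$

\vskip10pt
In both examples $p=1$, $f_0=0$, $\phi=1$, $\Theta=[0,1]$ and $\theta=0$. We write
$y_j=\sqrt r\,Z_j$, with $r$ as in Section 2 and independent standard normal
$Z_j$.

\vskip10pt\noindent\textbf{Example 1} (\textit{An unrestricted design}) Take
$x_j=(-1)^jj^2$, $\hat\theta=n^{-1/2}$ and the triangular kernel on the positive
half-line,
\[
k_t(u,v)=I(u>0)\,I(v>0)\max(1-t|u-v|,0).
\]
Then $R_n\le\log(1+n)$, so (A)--(C) hold. Let $n\ge4$ and $N=\lfloor n/4\rfloor$.
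On the last $2N$ coordinates $\ve\Sigma$ is diagonal, with $N$ entries equal to 2
and $N$ equal to 1. Let $U$ and $V$ be the sums of $y_j^2$ over these two groups.
Passing to marginals cannot increase the Kullback--Leibler distance, so the
identity in (\ref{ratio}), in dimension $2N$, gives
\[
D_n\ge\frac N2\log2+(N+\nu)\,E\log\frac{2\omega+U/2+V}{2\omega+U+V}.
\]
Both $U/N$ and $V/N$ tend to $r$ in probability. The last fraction lies in
$[1/2,1]$ and tends to $3/4$ in probability. Therefore
$\liminf D_n/n\ge\frac18\log\frac98>0$.

\vskip10pt\noindent\textbf{Example 2} (\textit{Negative loss on the observed
responses}) Let the $x_j$ be independent and uniform on $(0,1)$. Let
$s_N(u)=\pm1$ according to the $N$th binary digit of $u$, and let
$c_N=\{\log(N+2)\}^{-1/2}$. Put $k_0=0$ and $k_{1/N}(u,v)=c_Ns_N(u)s_N(v)$ for
$N\ge1$, and interpolate linearly in $t$. Take $\hat\theta=1/N$, where $N$ is the
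first integer above $n$ such that $s_N(x_j)=\operatorname{sign}(y_j)$ for all
$j\le n$. Then (A)--(C) hold.

The variable $N-n$ is geometric with mean $2^n$, so $nc_N\to\infty$ in
probability. Moreover,
\[
L\le\log(1+n),\qquad
\ve y^T\ve\Sigma^{-1}\ve y=\|\ve y\|^2-\frac{c_N}{1+nc_N}\Big(\sum_j|y_j|\Big)^2 .
\]
By (\ref{ratio}) and the law of large numbers,
$\ell_n(\ve y)/n\to\frac12\log(1-2/\pi)$ in probability. Since
$\ell_n(\ve y)\le\frac12\log(1+n)$, Fatou's lemma gives
$\limsup E\{\ell_n(\ve y)\}/n<0$.

\end{document}
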